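\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,tabularx,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\K}{\mathcal K}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Kushnirenko's Bound on Average for Rescaled, Gaussian, and Perturbed Sparse Polynomial Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kushnirenko conjectured that $n$ real polynomials in $n$ variables, with $t_1,\dots,t_n$ terms, have at most $\K=\prod_i(t_i-1)$ nondegenerate positive common zeros. The conjecture is false in the worst case. For Gaussian coefficients with arbitrary variances, the best known bound on the expectation was quadratic in each $t_i$. We show that the conjectured order is correct on average. If the positive and negative parts of each equation are reweighted by one uniform random number, the expected number of zeros is at most $\K$. Its exact supremum for given supports and signs is the number predicted by Itenberg and Roy. For independent centered Gaussian coefficients with arbitrary variances, the expectation is at most $(2+\sqrt2)^n\K$, which is optimal up to the base of the exponential. A nearly linear dependence on each $t_i$ persists when an adversarial system is perturbed by bounded-density noise. We also give a planar counterexample to B\"urgisser's square-root conjecture for unit variances.
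\end{abstract}

\section{Introduction}
Descartes' rule of signs bounds the number of positive roots of a univariate polynomial by the number of sign changes in its coefficients. A polynomial with $t$ terms therefore has at most $t-1$ positive roots, whatever its degree. Fewnomial theory seeks comparable statements for systems. Kushnirenko proposed the product of the univariate bounds, and Itenberg and Roy~\cite{IR} proposed a refinement that reads the signs. Both conjectures fail~\cite{Haas,LW}. The general upper bounds are exponential in the square of the number of terms~\cite{Khovanskii,BS}. To our knowledge, no polynomial bound is available even for two equations in two variables (see~\cite{KPT}).

Random coefficients offer a way to test whether the conjectured order describes typical systems. B\"urgisser, Erg\"ur, and Tonelli-Cueto~\cite{BET} confirmed this for centered Gaussian equations that share one support and one list of variances. For different supports and unit variances, B\"urgisser~\cite{Burgisser} obtained the conjectured product multiplied by a vertex count that can itself grow with the number of terms. For arbitrary supports and variances, Erg\"ur, Telek, and Tonelli-Cueto~\cite{ETT} proved the bound $4^{-n}\prod_it_i(t_i-1)$. These results leave two questions open. Is the correct order $t^n$ or $t^{2n}$, or something in between? Does a polynomial bound survive in the smoothed model~\cite{ST}, where the coefficients are concentrated near adversarial values?

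We work in logarithmic coordinates. A system $f=(f_1,\dots,f_n)$ is given by
\begin{equation}\label{eq:system}
f_i(x)=\sum_{j=1}^{t_i}c_{ij}e^{\ip{a_{ij}}{x}},\qquad x\in\R^n,
\end{equation}
where $t_i\ge2$, the coefficients are nonzero reals, and the exponents $a_{ij}\in\R^n$ are distinct within each equation. The substitution $z_k=e^{x_k}$ identifies its zeros with the positive zeros of a sparse polynomial system. Write
\[
N(f)=\#\{x\in\R^n:f(x)=0,\ \det Df(x)\ne0\},\qquad \K=\prod_{i=1}^n(t_i-1).
\]

\paragraph{From pivotal coordinates to tropical solutions.}
Our starting point is the pivotal-coordinate method that Sharma~\cite{Sharma} uses to count the output changes of linkage and minimum-cut algorithms as one parameter varies. Each change there is a tie between exponential sums. It is charged to the random coordinate with the dominant term, and the area formula turns a bound on the speed of that coordinate's threshold into an expected count over the whole parameter line.

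A zero of~\eqref{eq:system} consists of $n$ simultaneous ties, so we choose one pivot in each equation. The difficulty is to integrate the resulting speeds over $\R^n$. They decompose over pairs of terms, and treating the pairs separately loses a factor $\binom{t_i}2$ per equation. We instead interpret the whole integral as the expected number of solutions of a random \emph{tropical} system. For tropical systems, Kushnirenko's bound is a theorem of Bihan~\cite{Bihan}. Random sampling of the terms handles regions where many terms have comparable size.

\paragraph{Main results.}
The first three results hold for arbitrary real exponents.
\begin{enumerate}[label=\textbf{R\arabic*.},itemsep=3pt]
\item \textbf{An exact rule of signs on average.} One random scalar per equation suffices to make the conjectures of Kushnirenko and of Itenberg and Roy true in expectation. Both bounds are then sharp (Theorem~\ref{thm:signs}).
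\item \textbf{Gaussian systems with arbitrary variances.} The supremum of $\E N(f)$ lies between $2^{-n}\K$ and $(2+\sqrt2)^n\K$. The correct order is thus $t^n$ (Theorem~\ref{thm:gauss}).
\item \textbf{Perturbed adversarial systems.} Independent additive or relative noise with smoothness parameter $\phi$ gives at most $\prod_iO(\phi\,t_i\log t_i)$ zeros in expectation (Theorem~\ref{thm:smooth}).
\item \textbf{A lower bound for unit variances.} Two standard Gaussian $t$-term equations with a triangular Newton polygon can have $\Omega(t\log t)$ expected zeros (Theorem~\ref{thm:sqrt}).
\end{enumerate}

\paragraph{Precision and scope.}
We do not resolve the worst-case problem. Our results do show that, in fixed dimension, a superpolynomial number of zeros would require superpolynomially fine tuning of the coefficients (Corollary~\ref{cor:robust}). Table~\ref{tab:results} compares the bounds. The shared counting tools are in Appendix~\ref{app:tools}, and the remaining appendices complete the proofs.

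\begin{table}[htbp]\centering\small
\caption{Expected numbers of positive zeros. Here $V_0$ is the number of vertices of the Minkowski sum of the Newton polytopes.}\label{tab:results}
\begin{tabularx}{\linewidth}{@{}lXX@{}}\toprule
\textbf{Model}&\textbf{Earlier work}&\textbf{This paper}\\\midrule
One random scalar per equation&Worst-case bounds~\cite{Khovanskii,BS}&$\K$, sharp\\
Centered Gaussian, any variances&$4^{-n}\K\prod_it_i$~\cite{ETT}&$(2+\sqrt2)^n\K$\\
Independent $\phi$-smooth coefficients&Worst-case bounds~\cite{Khovanskii,BS}&$(6\phi)^n\K\prod_i(1+\ln t_i)$\\
Standard Gaussian&$(2\pi)^{-n/2}V_0\K$ proved, $O_n(V_0\sqrt{t_1\cdots t_n})$ conjectured~\cite{Burgisser}&The conjecture fails for $n=2$\\\bottomrule
\end{tabularx}
\end{table}

\section{A multivariate rule of signs on average}\label{sec:signs}
\paragraph{Tropical solutions and sign changes.}
Fix exponents $A=(a_{ij})$ and real \emph{heights} $\eta=(\eta_{ij})$. A point $x\in\R^n$ is a \emph{tropical solution} if, for every $i$, the maximum of $\eta_{ij}+\ip{a_{ij}}x$ over $j$ is attained at exactly two indices $j_i,k_i$, and the $n$ vectors $a_{ij_i}-a_{ik_i}$ are linearly independent. Given signs $\varepsilon=(\varepsilon_{ij})$, the solution is \emph{alternating} if $\varepsilon_{ij_i}\ne\varepsilon_{ik_i}$ for all $i$. Let $D(A,\varepsilon)$ be the largest number of alternating solutions over all heights. For $n=1$ this is Descartes' number of sign changes. The conjecture of Itenberg and Roy asserted that $N(f)\le D(A,\varepsilon)$ whenever the coefficients have signs $\varepsilon$.

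Write $f_i=P_i-Q_i$, where $P_i$ collects the positive terms and $-Q_i$ the negative terms. For $u\in(0,1)^n$ define
\[
f_i^u=(1-u_i)P_i-u_iQ_i.
\]
This system has the same supports and signs as $f$. At the center of the cube it has the same zeros.

\begin{theorem}[Rule of signs on average]\label{thm:signs}
For all exponents $A$ and signs $\varepsilon$,
\[
\sup_f\int_{(0,1)^n}N(f^u)\,du=D(A,\varepsilon)\le\K,
\]
where $f$ ranges over the systems with these exponents and signs. For every $t_1,\dots,t_n$, some $A$ and $\varepsilon$ give $D(A,\varepsilon)=\K$.
\end{theorem}
\begin{proof}
Put $G_i=P_i/(P_i+Q_i)$, so that $f_i^u=(P_i+Q_i)(G_i-u_i)$. The nondegenerate zeros of $f^u$ are the regular preimages of $u$ under $G$. By the area formula,
\[
\int_{(0,1)^n}N(f^u)\,du=\int_{\R^n}|\det DG(x)|\,dx.
\]
Let $q_{ij}(x)=|c_{ij}|e^{\ip{a_{ij}}x}/(P_i+Q_i)$. Then $\nabla q_{ij}=\sum_kq_{ij}q_{ik}(a_{ij}-a_{ik})$. When we sum over positive terms $j$, the pairs of two positive terms cancel, leaving
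\[
\nabla G_i=\sum_{j:\,c_{ij}>0}\ \sum_{k:\,c_{ik}<0}q_{ij}q_{ik}(a_{ij}-a_{ik}).
\]
Expand the determinant by rows. Its absolute integral is at most $\sum_eI(e)$, where $e=(\{j_i,k_i\})_{i\le n}$ selects one pair of opposite signs from each equation and
\begin{equation}\label{eq:I}
I(e)=\int_{\R^n}\bigl|\det(a_{1j_1}-a_{1k_1},\dots,a_{nj_n}-a_{nk_n})\bigr|\prod_{i=1}^nq_{ij_i}(x)q_{ik_i}(x)\,dx.
\end{equation}
Lemma~\ref{lem:race} gives one distribution of heights under which, for every $e$, the number $I(e)$ is the probability of a tropical solution with maximizing pairs $e$. Hence $\sum_eI(e)$ is an expected number of alternating solutions, and is at most $D(A,\varepsilon)$. Lemma~\ref{lem:bihan} gives $D(A,\varepsilon)\le\K$.

For the reverse inequality, take heights $\eta$ attaining $D(A,\varepsilon)$ and set $c_{ij}=\varepsilon_{ij}e^{s\eta_{ij}}$. For each $u$, Lemma~\ref{lem:patch} gives $N(f^u)\ge D(A,\varepsilon)$ once $s$ is large. Fatou's lemma completes the identity.

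Finally, let $a_{ij}$ be $j$ times the $i$th unit vector, and put $\varepsilon_{ij}=(-1)^j$ and $\eta_{ij}=-j^2$. At $x_i=2j+1$ with $1\le j<t_i$, the maximizers in equation $i$ are exactly $j$ and $j+1$. This gives $\K$ alternating solutions.
\end{proof}

\begin{corollary}[Many zeros require fine tuning]\label{cor:robust}
Let $\delta>0$. Suppose the system $\lambda_iP_i=Q_i$, $i\le n$, has at least $N$ nondegenerate zeros for every $\lambda\in[e^{-\delta},e^{\delta}]^n$. Then $N\le(1+2/\delta)^n\K$.
\end{corollary}
\begin{proof}
Under $\lambda_i=(1-u_i)/u_i$, the box corresponds to a set of volume $\tanh(\delta/2)^n$. Apply Theorem~\ref{thm:signs} and $\coth y\le1+1/y$.
\end{proof}

\section{Gaussian systems with arbitrary variances}\label{sec:gauss}
We now let the coefficients be independent with $c_{ij}\sim\mathcal N(0,\sigma_{ij}^2)$. The numbers $\sigma_{ij}>0$ may depend on both the equation and the term. Theorem~\ref{thm:signs} does not apply directly, because the relative scale of $P_i$ and $Q_i$ can concentrate when many terms contribute.

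\begin{theorem}[Kushnirenko's order for Gaussian systems]\label{thm:gauss}
For all exponents and variances,
\[
\E N(f)\le(2+\sqrt2)^n\K.
\]
For every $t_1,\dots,t_n$, the supremum of $\E N(f)$ over exponents and variances is at least $2^{-n}\K$.
\end{theorem}
\begin{proof}[Proof idea, with full proof in Appendix~\ref{app:gauss}]
The speed of a Gaussian pivot is a weighted standard deviation of the exponents. Split the terms into two random parts. The variation between the parts is dominated by a tropical equation with $t_i$ terms. The variation within the parts enters with a factor $1/\sqrt2$. Iterating gives a geometric series with sum $2+\sqrt2$.
\end{proof}

\begin{remark}[Comparison of constants]
The contribution $t_i(t_i-1)/4$ of an equation in~\cite{ETT} is smaller than ours for $t_i\le13$ and larger for $t_i\ge14$. For identically distributed equations, the bound $2^{1-n}\binom tn$ of~\cite{BET} has a better dependence on $n$. Theorem~\ref{thm:gauss} determines the dependence on the numbers of terms without that restriction.
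\end{remark}

\section{Perturbations of adversarial systems}\label{sec:smooth}
One scale-invariant condition covers the usual perturbation models.

\begin{definition}[Smooth coefficient]\label{def:smooth}
An integrable real random variable $c$ is \emph{$\phi$-smooth} if it has a density $\rho$ with $\rho(y)\max\{|y|,\E|c|\}\le\phi$ for all $y\in\R$.
\end{definition}

Any density on $[-1,1]$ bounded by $\phi$ qualifies. A relative perturbation $\bar c(1+\zeta)$ of a number $\bar c\ne0$, where $\zeta\in[-1/2,1/2]$ has density at most $\kappa$, is $(3\kappa/2)$-smooth. A Gaussian $\mathcal N(\bar c,\sigma^2)$ is $\phi$-smooth with $\phi=(1+|\bar c|/\sigma)/\sqrt{2\pi}$. In each case the exponents are fixed and absent terms remain absent.

\begin{theorem}[Smoothed fewnomial bound]\label{thm:smooth}
If the coefficients of~\eqref{eq:system} are independent and $\phi$-smooth, then
\[
\E N(f)\le\prod_{i=1}^n6\phi\,(t_i-1)(1+\ln t_i).
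\]
\end{theorem}
\begin{proof}[Proof idea, with full proof in Appendix~\ref{app:smooth}]
At each point $x$, pivot on the term of largest expected magnitude. If its share of the total is $q$, its speed exceeds a tropical speed by a factor $O(\phi/q)$. Keeping each term with probability about $q$ preserves a constant fraction of that tropical speed, while the expected number of terms falls by the factor $q$. These effects cancel. The logarithm pays for the range of sampling rates.
\end{proof}

For integer exponents, changing the sign of a variable $z_k$ only changes signs of coefficients. Theorems~\ref{thm:gauss} and~\ref{thm:smooth} therefore bound the nondegenerate zeros in $(\R\setminus\{0\})^n$ after multiplication by $2^n$.

\section{Unit variances and the square-root conjecture}\label{sec:sqrt}
A univariate $t$-term polynomial with standard Gaussian coefficients has $O(\sqrt t)$ expected positive roots~\cite{JPSZ}. B\"urgisser~\cite{Burgisser} conjectured an extension of the form $\E N(f)\le C(n)V_0\sqrt{t_1\cdots t_n}$, with $V_0$ as in Table~\ref{tab:results}. For two equations with a common triangular Newton polygon, this would be $O(t)$.

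\begin{theorem}[Failure of the square-root bound]\label{thm:sqrt}
For every $t\ge3$ there is a set of $t$ points in $\mathbb Z^2$ whose convex hull is a triangle, such that two equations with this support and independent standard Gaussian coefficients satisfy
\[
\E N(f)\ge\Bigl(\frac1{2\pi}-o(1)\Bigr)t\ln t\qquad(t\to\infty).
\]
\end{theorem}
\begin{proof}[Proof idea, with full proof in Appendix~\ref{app:sqrt}]
With exponentially separated exponents, the two variables select the two ends of an interval of terms. Terms inside the interval are nearly constant, and terms outside it nearly vanish. An interval of length $k$ produces a zero with probability of order $1/k$. Summing over intervals gives the logarithm, as in the count of self-crossings of a planar random walk.
\end{proof}

\section{Related work}
\paragraph{Worst-case and tropical bounds.}
Khovanskii~\cite{Khovanskii} proved a bound depending only on the numbers of terms and variables, and Bihan and Sottile~\cite{BS} improved it. Polynomial bounds are known for a sparse plane curve meeting a low-degree curve~\cite{KPT}, and a sharp rule of signs is known for circuits~\cite{BDF}. Viro's patchworking, in the form given by Sturmfels~\cite{Sturmfels}, converts alternating tropical solutions into real zeros. Bihan~\cite{Bihan} proved that there are at most $\K$ tropical solutions. Lemmas~\ref{lem:bihan} and~\ref{lem:patch} are these known results, with short proofs included for completeness. Patchworking gives lower bounds for extreme coefficients. We use tropical solutions to obtain upper bounds for coefficients of arbitrary magnitude.

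\paragraph{Random fewnomials.}
The closest earlier results are~\cite{BET,Burgisser,ETT}, all for centered Gaussian coefficients. Briquel and B\"urgisser~\cite{BB} treat more general densities for univariate sums of products of sparse polynomials. Their hypotheses on the densities are similar to Definition~\ref{def:smooth}.

\paragraph{Sources of the techniques.}
Extremal pivots and integrable speed bounds are adapted from~\cite{Sharma}. Lemma~\ref{lem:pivot} is the corresponding form of the Kac--Rice formula. The row-by-row replacement in Proposition~\ref{prop:compare} is the monotonicity of mixed volumes of zonoids, which Mathis and Stecconi~\cite{MS} developed for random zero sets. Lemma~\ref{lem:race} is a version for ties of the Gumbel representation of logit probabilities~\cite{McFadden}. The sampling in Appendix~\ref{app:smooth} follows the idea of Clarkson and Shor~\cite{CS}.

\section{Research directions}
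\paragraph{Can the dependence on the noise be removed?}
Nondegenerate zeros persist under small perturbations. A version of Theorem~\ref{thm:smooth} that is uniform in $\phi$ would therefore give a polynomial worst-case bound in fixed dimension. A logarithmic dependence on $\phi$ would already strengthen Corollary~\ref{cor:robust} considerably.

\paragraph{What are the sharp constants and logarithms?}
The optimal base in Theorem~\ref{thm:gauss} lies between $1/2$ and $2+\sqrt2$. Descartes' rule gives $1/2$ when $n=1$. We do not know whether the logarithms in Theorem~\ref{thm:smooth} are needed, or whether the square-root conjecture holds up to logarithmic factors.

\paragraph{What happens when equations share coefficients?}
Our comparison uses independence between equations. Critical-point systems and steady-state equations of reaction networks reuse the same coefficients in several rows. They call for a tropical bound that allows this dependence.

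\appendix

\section{Tropical counting and the comparison principle}\label{app:tools}
\subsection{Deterministic tropical systems}
\begin{lemma}[Tropical Kushnirenko bound~\cite{Bihan}]\label{lem:bihan}
For any heights, there are at most $\prod_i(t_i-1)$ tropical solutions.
\end{lemma}
\begin{proof}
Let $U_{ij}$ be the open convex set on which $j$ is the unique maximizer in equation $i$. Let $U$ be the union of all these sets. Its complement consists of the points where every equation has a tie for the maximum. Near a tropical solution, this complement is the intersection of $n$ hyperplanes with independent normals. Each solution is therefore an isolated point of $\R^n\setminus U$.

Suppose there are $N$ solutions. Small spheres around them lie in $U$ and form a basis of the reduced real homology $\widetilde H_{n-1}$ of $\R^n$ minus these $N$ points. Hence $\dim\widetilde H_{n-1}(U)\ge N$.

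By the nerve theorem, a finite union of open convex sets is homotopy equivalent to the nerve of the family~\cite[Corollary~4G.3]{Hatcher}. Since $U_{ij}\cap U_{ik}=\varnothing$ for $j\ne k$, the nerve is a subcomplex of the join of $n$ discrete sets of sizes $t_1,\dots,t_n$. This join has dimension $n-1$. Its reduced $(n-1)$-cycles form the tensor product of the zero-sum subspaces of $\R^{t_1},\dots,\R^{t_n}$, which has dimension $\prod_i(t_i-1)$. The nerve has no $n$-faces, so its $\widetilde H_{n-1}$ is a subspace of this cycle space.
\end{proof}

\begin{lemma}[Patchworking~\cite{Sturmfels}]\label{lem:patch}
Fix heights $\eta$ and nonzero reals $b_{ij}$. For all large $s$, the system with coefficients $b_{ij}e^{s\eta_{ij}}$ has at least as many nondegenerate zeros as $\eta$ has tropical solutions that alternate for the signs of $b$.
\end{lemma}
\begin{proof}
Let $x^*$ be such a solution and substitute $x=sx^*+y$. Divide equation $i$ by $\exp(s\max_j(\eta_{ij}+\ip{a_{ij}}{x^*}))$. As $s\to\infty$, the system converges in $C^1$ on compact sets to
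\[
b_{ij_i}e^{\ip{a_{ij_i}}y}+b_{ik_i}e^{\ip{a_{ik_i}}y}=0,\qquad i\le n.
\]
The two signs are opposite and the exponent differences are independent. The limit thus has a nondegenerate zero, which persists for large $s$. It lies at $x=sx^*+O(1)$, so different $x^*$ give different zeros.
\end{proof}

\subsection{Random heights}
A \emph{positive sum} is a function $g=\sum_jT_j$ with terms $T_j(x)=w_je^{\ip{a_j}x}$, where $w_j>0$ and the exponents are distinct. We write $|g|\ge1$ for its number of terms and $q_j=T_j/g$ for their \emph{shares}.

\begin{lemma}[Probability of a tropical solution]\label{lem:race}
Let $g_1,\dots,g_n$ be positive sums with weights $w_{ij}$ and shares $q_{ij}$. Take heights $\eta_{ij}=\ln(w_{ij}/E_{ij})$, where the $E_{ij}$ are independent exponential variables of mean one. For every selection $e=(\{j_i,k_i\})_{i\le n}$ of pairs, there is at most one tropical solution with maximizing pairs $e$. It exists with probability $I(e)$, as defined in~\eqref{eq:I}.
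\end{lemma}
\begin{proof}
Let $\Delta$ be the absolute determinant in~\eqref{eq:I}. If $\Delta=0$, both quantities vanish. Otherwise the map $\Lambda(x)=(\ln(T_{ij_i}(x)/T_{ik_i}(x)))_{i\le n}$ is an affine bijection with absolute Jacobian $\Delta$. The only point at which all selected pairs tie is $\Lambda^{-1}(Y)$, where $Y_i=\ln(E_{ij_i}/E_{ik_i})$. Each $Y_i$ has the logistic density $\ell(y)=e^y/(1+e^y)^2$. The density of the candidate point at $x$ is therefore
\[
\Delta\prod_i\frac{T_{ij_i}T_{ik_i}}{(T_{ij_i}+T_{ik_i})^2}.
\]
Condition on $Y$, consider one equation, and drop the index $i$. The sum $\Sigma=E_j+E_k$ is independent of $Y$ and has the Gamma distribution of shape two. At the candidate point, $T_j/E_j=T_k/E_k=(T_j+T_k)/\Sigma$. Another term $l$ is strictly smaller exactly when $E_l>\Sigma T_l/(T_j+T_k)$. All other terms are smaller with probability
\[
\E\exp\Bigl(-\Sigma\,\frac{g-T_j-T_k}{T_j+T_k}\Bigr)=\Bigl(\frac{T_j+T_k}{g}\Bigr)^2.
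\]
These events are conditionally independent across equations. Multiplying by the density and integrating over $x$ gives $I(e)$.
\end{proof}

\subsection{Speeds, costs, and pivots}
A \emph{row field} $\mu$ is a measurable family of finite measures $\mu_x$ on $\R^n$, indexed by $x\in\R^n$. Its \emph{speed} is $h(x,v)=\int|\ip\xi v|\,d\mu_x(\xi)$. For $n$ row fields put
\[
J(\mu^1,\dots,\mu^n)=\int_{\R^n}\int|\det(\xi_1,\dots,\xi_n)|\,d\mu^1_x(\xi_1)\cdots d\mu^n_x(\xi_n)\,dx.
\]
A positive sum $g$ defines the row field $\mu^g$ that places mass $q_j(x)q_k(x)$ at $a_j-a_k$ for each $j<k$. Its speed is
\[
\tau_g(x,v)=\sum_{j<k}q_j(x)q_k(x)\,|\ip{a_j-a_k}v|.
\]

\begin{definition}[Tropical cost]
A function $h(x,v)$ has \emph{cost at most $B$} if there is a finite measure $\nu$ on positive sums such that
\[
h(x,v)\le\int\tau_g(x,v)\,d\nu(g)\quad\text{for all }x,v,\qquad\int(|g|-1)\,d\nu(g)\le B.
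\]
\end{definition}
The measure $\nu$ must not depend on $x$ or $v$. Cost bounds add under sums and scale under nonnegative multiples.

\begin{proposition}[Comparison principle]\label{prop:compare}
If the speed of $\mu^i$ has cost at most $B_i$ for each $i$, then $J(\mu^1,\dots,\mu^n)\le\prod_iB_i$.
\end{proposition}
\begin{proof}
Let $\nu_i$ witness the $i$th cost bound. Fix $x$ and $\xi_2,\dots,\xi_n$. The determinant equals $\ip{\xi_1}v$ for a vector $v$ of cofactors, so its absolute integral over $\xi_1$ is the speed of $\mu^1$ at $(x,v)$. Tonelli's theorem gives
\[
J(\mu^1,\mu^2,\dots,\mu^n)\le\int J(\mu^{g},\mu^2,\dots,\mu^n)\,d\nu_1(g).
\]
Repeat this in every row. For fixed positive sums, Lemmas~\ref{lem:race} and~\ref{lem:bihan} give
\[
J(\mu^{g_1},\dots,\mu^{g_n})=\sum_eI(e)\le\prod_i(|g_i|-1),
\]
where $e$ now ranges over all selections of pairs. Integrate against $\nu_1\times\dots\times\nu_n$.
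\end{proof}

For a system~\eqref{eq:system}, the \emph{threshold} of coefficient $l$ in equation $i$ is
\[
\vartheta_{il}(x)=-\sum_{j\ne l}c_{ij}e^{\ip{a_{ij}-a_{il}}x}.
\]
It does not involve $c_{il}$, and $f_i(x)=e^{\ip{a_{il}}x}(c_{il}-\vartheta_{il}(x))$.

\begin{lemma}[One pivot per equation]\label{lem:pivot}
Let the $c_{ij}$ be independent with bounded densities $\rho_{ij}$. Choose deterministic Borel functions $l_i:\R^n\to\{1,\dots,t_i\}$ and put
\[
h_i(x,v)=\E\bigl[\rho_{il}(\vartheta_{il}(x))\,|\ip{\nabla\vartheta_{il}(x)}v|\bigr]\Big|_{l=l_i(x)}.
\]
If each $h_i$ has cost at most $B_i$, then $\E N(f)\le\prod_iB_i$.
\end{lemma}
\begin{proof}
Partition $\R^n$ into finitely many Borel sets on which all pivots are constant. On one such set $\Omega$, condition on all coefficients except the $n$ pivots. The nondegenerate zeros in $\Omega$ are the regular preimages of $(c_{il_i})_i$ under the now fixed smooth map $\vartheta=(\vartheta_{il_i})_i$. By the area formula, their conditional expected number is
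\[
\int_\Omega|\det D\vartheta(x)|\prod_i\rho_{il_i}(\vartheta_{il_i}(x))\,dx.
\]
Take expectations and sum over the sets $\Omega$. Since the equations are independent, the result is $J(\mu^1,\dots,\mu^n)$, where $\mu^i_x$ is the law of $\nabla\vartheta_{il}(x)$ weighted by $\rho_{il}(\vartheta_{il}(x))$, with $l=l_i(x)$. This row field has speed $h_i$. Apply Proposition~\ref{prop:compare}.
\end{proof}

\section{Full proof of the Gaussian bound}\label{app:gauss}
We consider one equation and drop the index $i$. Fix $x,v$ and put $\alpha_j=\ip{a_j}v$. For a nonempty set $S$ of terms, define the positive sum
\[
g_S(x)=\sum_{j\in S}\sigma_j^2e^{\ip{2a_j}x}.
\]
Let $m_S$ and $L_S$ be the mean and standard deviation of $\alpha_j$ when $j\in S$ is drawn according to the shares of $g_S$. Set $g_\varnothing=L_\varnothing=0$.

\begin{lemma}[Gaussian speed]\label{lem:gspeed}
For any pivot, the function $h$ of Lemma~\ref{lem:pivot} equals $L_S/\pi$, where $S$ is the set of all terms.
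\end{lemma}
\begin{proof}
Change variables from the pivot $c_l$ to $f(x)$. At $f(x)=0$ we have $\nabla f=-e^{\ip{a_l}x}\nabla\vartheta_l$, and the exponential factor cancels the Jacobian of this change. Thus $h$ is the density of $f(x)$ at zero multiplied by $\E[\,|\partial_vf(x)|\mid f(x)=0\,]$. The density is $(2\pi g_S)^{-1/2}$. The Gaussian pair $(f,\partial_vf)$ has variances $g_S$ and $g_S(L_S^2+m_S^2)$, and covariance $g_Sm_S$. Given $f=0$, the derivative is centered with variance $g_SL_S^2$. Its mean absolute value is $\sqrt{2g_S/\pi}\,L_S$.
\end{proof}

For a partition $S=S_1\sqcup S_2$, write $\omega_b=g_{S_b}/g_S$, $L_b=L_{S_b}$, and
\[
X=\sqrt{\omega_1\omega_2}\,|m_{S_1}-m_{S_2}|.
\]
We put $X=0$ if one part is empty.

\begin{lemma}[Variation between two parts]\label{lem:cross}
For a fixed partition, $2X/\pi$ has cost at most $|S|-1$.
\end{lemma}
\begin{proof}
Assume both parts are nonempty. For $\lambda>0$ let $g^\lambda=\lambda g_{S_1}+g_{S_2}$, a positive sum with $|S|$ terms. The total share of $S_1$ in $g^\lambda$ is $w=\lambda\omega_1/(\lambda\omega_1+\omega_2)$. Keep only the pairs that meet both parts, and recall that the exponents are $2a_j$. The triangle inequality gives
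\[
\tau_{g^\lambda}\ge2w(1-w)|m_{S_1}-m_{S_2}|=2\,\ell(z+\ln\lambda)\,|m_{S_1}-m_{S_2}|,
\]
where $z=\ln(\omega_1/\omega_2)$ and $\ell$ is the logistic density.

Take $\lambda=\beta_2/\beta_1$ with independent $\mathrm{Beta}(1/2,1/2)$ variables $\beta_1,\beta_2$. Then $\E\,\ell(z+\ln\lambda)$ is the density at $z$ of $\ln(\beta_1E_1/(\beta_2E_2))$, for further independent exponential variables $E_1,E_2$ of mean one. Each product $\beta_bE_b$ has the Gamma distribution of shape $1/2$. The ratio of the two has density $y^{-1/2}/(\pi(1+y))$, so
\[
\E\,\ell(z+\ln\lambda)=\frac{e^{z/2}}{\pi(1+e^z)}=\frac{\sqrt{\omega_1\omega_2}}\pi.
\]
Hence $\E\,\tau_{g^\lambda}\ge2X/\pi$, and the law of $g^\lambda$ is the required measure.
\end{proof}

\begin{lemma}[Random halving]\label{lem:halve}
Place each term of $S$ in $S_1$ or $S_2$ independently and uniformly. Then
\[
L_S\le\frac1{\sqrt2}\,\E[L_1+L_2]+2\,\E X.
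\]
\end{lemma}
\begin{proof}
Let $p_j$ be the shares of $g_S$. The pairwise formula for the variance gives
\[
L_S^2=\sum_{\{j,k\}\subseteq S}p_jp_k(\alpha_j-\alpha_k)^2,\qquad
\omega_b^2L_b^2=\sum_{\{j,k\}\subseteq S_b}p_jp_k(\alpha_j-\alpha_k)^2.
\]
A pair stays together with probability $1/2$. Thus $Y=(\omega_1^2L_1^2+\omega_2^2L_2^2)^{1/2}$ has $\E Y^2=L_S^2/2$, and $\E Y\le L_S/\sqrt2$.

Put $Z=(\omega_1L_1^2+\omega_2L_2^2)^{1/2}$. The law of total variance gives $L_S^2=Z^2+X^2$, so $L_S\le Z+X$. By Cauchy--Schwarz, $Z^2\le Y(L_1^2+L_2^2)^{1/2}\le Y(L_1+L_2)$. The arithmetic--geometric mean inequality then yields
\[
2L_S\le2Z+2X\le\sqrt2\,Y+\frac{L_1+L_2}{\sqrt2}+2X.
\]
Take expectations and subtract $L_S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Let $C=2+\sqrt2$, so that $C/\sqrt2+1=C$. We show by induction on $|S|$ that $L_S/\pi$ has cost at most $C(|S|-1)$. For $|S|=1$ the function is zero. For $|S|\ge2$, the random partition has an empty part with probability $\gamma=2^{1-|S|}$. In that case $L_1+L_2=L_S$ and $X=0$. Lemma~\ref{lem:halve} therefore gives
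\[
\Bigl(1-\frac\gamma{\sqrt2}\Bigr)\frac{L_S}\pi\le(1-\gamma)\,\E\Bigl[\frac{L_1+L_2}{\sqrt2\,\pi}+\frac{2X}\pi\ \Big|\ S_1,S_2\ne\varnothing\Bigr].
\]
Since $1-\gamma\le1-\gamma/\sqrt2$, the conditional expectation dominates $L_S/\pi$. It is a finite average whose weights do not depend on $x$ or $v$. By induction and Lemma~\ref{lem:cross}, each function in this average has cost at most
\[
\frac C{\sqrt2}(|S|-2)+|S|-1\le C(|S|-1).
\]
This proves the claim. Lemmas~\ref{lem:gspeed} and~\ref{lem:pivot} give the upper bound.

For the lower bound, use the exponents and heights from the last paragraph of the proof of Theorem~\ref{thm:signs}. Let $c_{ij}=b_{ij}e^{s\eta_{ij}}$ with independent standard Gaussian $b_{ij}$. Each of the $\K$ tropical solutions alternates for the signs of $b$ with probability $2^{-n}$. Lemma~\ref{lem:patch} and Fatou's lemma give $\liminf_{s\to\infty}\E N(f)\ge2^{-n}\K$.
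\end{proof}

\section{Full proof of the smoothed bound}\label{app:smooth}
Again consider one equation with $t$ terms. Put $r_j=\E|c_j|$ and $g(x)=\sum_jr_je^{\ip{a_j}x}$. Let $q_j(x)$ be the shares of $g$ and $q_{\max}(x)$ their maximum. As the pivot $l(x)$ we take the first index attaining this maximum. This choice does not depend on the realized coefficients.

\begin{lemma}[Speed of the extremal pivot]\label{lem:extremal}
The function $h$ of Lemma~\ref{lem:pivot} satisfies $h\le2\phi\,\tau_g/q_{\max}$.
\end{lemma}
\begin{proof}
Write $\alpha_j=\ip{a_j}v$ and $\bar\alpha=\sum_jq_j\alpha_j$. Differentiate the threshold and split $\alpha_j-\alpha_l$ at $\bar\alpha$. This gives
\[
\ip{\nabla\vartheta_l}v=-\sum_{j\ne l}c_je^{\ip{a_j-a_l}x}(\alpha_j-\bar\alpha)-\vartheta_l\,(\alpha_l-\bar\alpha).
\]
Multiply by $\rho_l(\vartheta_l)$ and take the expected absolute value. For the sum, use $\rho_l\le\phi/r_l$ and $r_je^{\ip{a_j-a_l}x}/r_l=q_j/q_l$. For the last term, use $|y|\rho_l(y)\le\phi$. We obtain
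\[
h\le\frac\phi{q_l}\sum_{j=1}^tq_j|\alpha_j-\bar\alpha|\le\frac\phi{q_l}\sum_{j,k}q_jq_k|\alpha_j-\alpha_k|=\frac{2\phi\,\tau_g}{q_{\max}}.\qedhere
\]
\end{proof}

\begin{lemma}[Sampling the terms]\label{lem:sample}
The function $\tau_g/q_{\max}$ has cost at most $3(t-1)(1+\ln t)$.
\end{lemma}
\begin{proof}
For $\theta\in(0,1]$, let $R$ contain each term independently with probability $\theta$. Let $g_R$ be the sum of the retained terms of $g$, with $\tau_{g_R}=0$ if $R$ is empty. Fix $x$ and a pair $j<k$, and put $b=q_j+q_k$. If both terms are retained, the product of their shares in $g_R$ is $q_jq_k/(\sum_{l\in R}q_l)^2$. Conditional on retaining both, the sum in the denominator has mean $b+\theta(1-b)$. By Jensen's inequality, the coefficient of $q_jq_k|\ip{a_j-a_k}v|$ in $\E_\theta\tau_{g_R}$ is at least $\theta^2/(b+\theta(1-b))^2$.

Now consider the mixture
\[
H=\tau_g+\int_{1/t}^1\theta^{-2}\,\E_\theta\tau_{g_R}\,d\theta.
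\]
The same coefficient in $H$ is at least
\[
1+\int_{1/t}^1\frac{(1-b)\,d\theta}{(b+\theta(1-b))^2}=\frac1{b+(1-b)/t}\ge\frac1{3q_{\max}},
\]
because $b\le2q_{\max}$ and $1/t\le q_{\max}$. Hence $\tau_g/q_{\max}\le3H$.

Finally, $\max\{|R|-1,0\}\le|R\setminus\{1\}|$, and the right side has mean $\theta(t-1)$. The cost of $H$ is therefore at most
\[
(t-1)+\int_{1/t}^1\theta^{-2}\,\theta(t-1)\,d\theta=(t-1)(1+\ln t).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
By Lemmas~\ref{lem:extremal} and~\ref{lem:sample}, the speed $h_i$ has cost at most $6\phi(t_i-1)(1+\ln t_i)$. Apply Lemma~\ref{lem:pivot}.
\end{proof}

\section{A planar construction for unit variances}\label{app:sqrt}
\begin{proof}[Proof of Theorem~\ref{thm:sqrt}]
Let $m=t-1$ and let $M\ge2$ be an integer. Take independent standard Gaussian vectors $c_0,\dots,c_m\in\R^2$, and write the two equations together as
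\[
f(x)=c_0+\sum_{j=1}^mc_j\exp(-M^jx_1-M^{-j}x_2).
\]
The points $(M^j,M^{-j})$ lie in the cone spanned by the first and last of them. By convexity of the hyperbola, they also lie on or below the chord joining those two points. Together with the origin they thus have a triangular convex hull, and so does the support of $f$. Rescaling $x_2$ by $M^m$ makes all exponents integral without changing $N(f)$.

Fix $1\le l<r\le m$ and substitute $x=(M^{-r}y_1,M^ly_2)$ with $y\in(0,\infty)^2$. The $j$th exponential becomes $\exp(-M^{j-r}y_1-M^{l-j}y_2)$. As $M\to\infty$, it tends to $0$ for $j\notin[l,r]$, to $1$ for $l<j<r$, to $e^{-y_1}$ for $j=r$, and to $e^{-y_2}$ for $j=l$. The convergence is in $C^1$ on compact subsets of $(0,\infty)^2$. The limiting system is
\[
W+c_re^{-y_1}+c_le^{-y_2}=0,\qquad W=c_0+\sum_{l<j<r}c_j.
\]
Here $W\sim\mathcal N(0,kI_2)$ with $k=r-l$, independently of $c_l$ and $c_r$.

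Almost surely, $W+s_1c_r+s_2c_l=0$ has a unique solution $s\in\R^2$. The kernel of the standard Gaussian matrix $[\,W/\sqrt k,\ c_r,\ c_l\,]$ is a uniformly random line in $\R^3$. Hence $s/\sqrt k$ has the bivariate Cauchy distribution, and $s$ has density
\[
\frac1{2\pi k}\Bigl(1+\frac{\|s\|_2^2}k\Bigr)^{-3/2}.
\]
With probability at least $(2\pi k)^{-1}(1+2/k)^{-3/2}$ we have $s\in(0,1)^2$. The limiting system then has a nondegenerate zero in $(0,\infty)^2$, which persists for all large $M$.

For fixed coefficients, this zero has $x_1=\Theta(M^{-r})$ and $x_2=\Theta(M^l)$. Different pairs $(l,r)$ therefore give different zeros for large $M$. By Fatou's lemma,
\[
\liminf_{M\to\infty}\E N(f)\ge\sum_{k=1}^{m-1}\frac{m-k}{2\pi k}\Bigl(1+\frac2k\Bigr)^{-3/2}=\frac{m\ln m}{2\pi}-O(m).
\]
For each $t$, choose $M$ so that $\E N(f)$ is at least this sum minus one.
\end{proof}

\end{document}
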